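\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2.8cm,bottom=2.8cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bl}{\mathbf l}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bzero}{\mathbf 0}
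\newcommand{\dx}{\breve{\mathbf x}}
\newcommand{\cN}{\mathcal N}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
\vspace*{1cm}
{\bf\large Discriminant function coefficients from a random null vector}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the linear discriminant function of two normal groups with a common covariance matrix. Bodnar, Mazur, Ngailo and Parolya represented its coefficients by three independent quantities: a $\chi^2$-variable, a normal vector and a multivariate $t$-vector. We give a short proof of this theorem which uses no densities, no partitioned inverses and no result on the Wishart distribution. The $t$-vector is read off from the null vector of a normal matrix with one more column than rows, and the sample is then constructed around it. The proof covers arbitrary linear combinations of the coefficients and every dimension in which the pooled covariance matrix is invertible. The representation of the classification statistic and the large-dimensional limits follow in a few steps.
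\end{abstract}

\noindent AMS Classification: 62H10, 62H30, 62E15, 62E20

\noindent Keywords: discriminant function, stochastic representation, orthogonal invariance, multivariate $t$-distribution

\section{Introduction}

Many procedures of multivariate statistics multiply an inverse sample covariance matrix by a vector of sample means. The coefficients of the linear discriminant function are of this form, and so are the estimated weights of mean-variance portfolios. When the number of variables is comparable to the number of observations, approximations derived for a fixed dimension become unreliable. It is then valuable to express such a product exactly through a few standard random variables, which can be simulated and whose limits are easy to find.

In discriminant analysis, exact results have a long history. \citet{Sitgreaves1952} treated classification statistics analytically. \citet{Wijsman1957} applied random orthogonal transformations to classical distribution problems, and \citet{Bowker1960} expressed the classification statistic through simple statistics. The product of an inverse Wishart matrix and a normal vector was studied by \citet{BO2011} and \citet{KM2016}. Joint representations for portfolio weights can be found in \citet{BDPT2022} and \citet{KLW2024}.

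The main theorem of \citet{BMNP2017}, their Theorem 1, is a stochastic representation of linear combinations of the discriminant function coefficients. Their results on classification and on large dimensions are built on it. Its proof passes to the inverse Wishart distribution and imports three results: a $\chi^2$-distribution from \citet[Theorem 3.2.12]{M1982}, an independence property from \citet[Theorem 3]{BO2008}, and a multivariate $t$-distribution from the proof of Theorem 1 in \citet{BS2008}.

The shortest earlier route known to us is set out, for complex observations, in \citet[Sections 3.1 and 3.4]{Besson2021}. One rotates the given vector onto the first axis and inverts the Wishart matrix in blocks. The theorem on partitioned Wishart matrices \citep[Theorem 3.2.10]{M1982}, or an equivalent regression argument, then gives a $\chi^2$-variable and a vector of regression coefficients. This vector is only conditionally normal, and its conditional covariance matrix is again an inverse Wishart matrix. A further theorem is therefore needed to identify the mixture as a multivariate $t$-distribution (see \citealp{Kshirsagar1961}; \citealp{Dickey1967}; \citealp[Theorem 2]{AAR2017}).

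The contribution of the present paper is a proof in which this mixture never arises. The null vector of an $n\times(n+1)$ standard normal matrix has a uniformly distributed direction. Hence one block of it, divided by the length of the other, is a scaled $t$-vector by definition. We construct a normal sample that has this vector as its regression coefficients, up to sign, and the theorem reduces to two matrix--vector products. The reduction to standard normal variables and the splitting into fitted values and residuals are classical. The uniformity of the null vector is folklore, and explains why the solution of a square normal system of equations has a Cauchy distribution. The step that we have not seen elsewhere is the merging of several auxiliary columns into one column of the sample in Lemma \ref{l2}.

Section 2.1 contains the proof of the main theorem, and Section 2.2 applies it to the classification statistic. The large-dimensional limits are deduced in Section 3. The statements are those of \citet{BMNP2017}, partly under weaker conditions, and none of our proofs relies on the papers cited above.

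\section{Finite-sample distribution of the discriminant function}

For $j=1,2$, let $\bx^{(j)}_1,\dots,\bx^{(j)}_{n_j}$ be observations from $\cN_p(\bmu_j,\bSigma)$, all independent, with $\bSigma$ positive definite. We put
\[
N=n_1+n_2,\qquad n=N-2,\qquad m=N-p,\qquad \lambda=\frac1{n_1}+\frac1{n_2},\qquad \bdelta=\bmu_1-\bmu_2,
\]
and assume throughout that $2\le p\le n$. With $\bar\bx^{(1)}$ and $\bar\bx^{(2)}$ denoting the sample means, let
\[
\dx=\bar\bx^{(1)}-\bar\bx^{(2)}\sim\cN_p(\bdelta,\lambda\bSigma),\qquad
\bS_{pl}=\frac1n\sum_{j=1}^2\sum_{i=1}^{n_j}\big(\bx^{(j)}_i-\bar\bx^{(j)}\big)\big(\bx^{(j)}_i-\bar\bx^{(j)}\big)^T .
\]
The vector of discriminant function coefficients is $\hat{\mathbf a}=\bS_{pl}^{-1}\dx$. We also write
\[
\Delta^2=\bdelta^T\bSigma^{-1}\bdelta,\qquad
\bR_{\by}=\bSigma^{-1}-\frac{\bSigma^{-1}\by\by^T\bSigma^{-1}}{\by^T\bSigma^{-1}\by}\quad\text{for }\by\ne\bzero .
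\]

A matrix is called standard normal if its entries are independent $\cN(0,1)$ variables, and $\be_1$ is the first coordinate vector. The distribution $t_k(m,\bzero,\bI_k)$ is that of $\bz_0\sqrt{m/w}$ for independent $\bz_0\sim\cN_k(\bzero,\bI_k)$ and $w\sim\chi^2_m$.

Two elementary facts will be used. First, uncorrelated jointly normal vectors are independent. Second, a standard normal vector is orthogonally invariant. In particular, the squared length of its projection onto a $k$-dimensional subspace is $\chi^2_k$, and its direction has the uniform distribution, the only orthogonally invariant distribution on the unit sphere.

We begin with the usual removal of the group means.

\begin{lemma}\label{l1}
It holds that $n\bS_{pl}=\bY^T\bY$, where the $n\times p$ matrix $\bY$ has independent $\cN_p(\bzero,\bSigma)$ rows and is independent of $(\bar\bx^{(1)},\bar\bx^{(2)})$.
\end{lemma}

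\begin{proof}
Let $\mathbf X$ have the $N$ observations as rows. Let the $n$ columns of $\mathbf H$ be an orthonormal basis of the orthogonal complement of the two group indicator vectors in $\mathbb R^N$, and put $\bY=\mathbf H^T\mathbf X$. The projection $\mathbf H\mathbf H^T$ subtracts the group means, so $n\bS_{pl}=\bY^T\bY$. The rows of $\bY$ have mean zero and covariance matrix $\bSigma$, and they are uncorrelated with each other and with the sample means. All these vectors are jointly normal.
\end{proof}

\subsection{Stochastic representation of the coefficients}

The next lemma produces the $\chi^2$-variable, the $t$-vector and their independence in one construction.

\begin{lemma}\label{l2}
Let $\bZ$ be an $n\times p$ standard normal matrix. Then
\[
(\bZ^T\bZ)^{-1}\be_1\eqd\frac1\xi\begin{pmatrix}1\\ \bz/\sqrt w\end{pmatrix},
\]
where $\xi\sim\chi^2_{m-1}$, $w\sim\chi^2_m$ and $\bz\sim\cN_{p-1}(\bzero,\bI_{p-1})$ are mutually independent.
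\end{lemma}

\begin{proof}
Let $(\bA,\bG)$ be an $n\times(n+1)$ standard normal matrix, where $\bA$ has $p-1$ columns and $\bG$ has $m$ columns. Almost surely, $\bA$ has full column rank and the null space of $(\bA,\bG)$ is a line. Choose one of the two unit vectors on this line by a fair coin, and call its blocks $\bq_1$ and $\bq_2$, so that
\begin{equation}\label{null}
\bA\bq_1+\bG\bq_2=\bzero .
\end{equation}
The rows of $(\bA,\bG)$ are independent and orthogonally invariant, so the chosen vector is uniform on the sphere. It is thus distributed as the direction of a standard normal vector, which gives $\bq_1/\|\bq_2\|\eqd\bz/\sqrt w$.

Put $\bv=\bq_2/\|\bq_2\|$ and condition on $\bA$. Let $\bP$ be the orthogonal projection onto the column space of $\bA$, and let $\bQ=\bI_n-\bP$, which has rank $m-1$. The matrices $\bP\bG$ and $\bQ\bG$ are independent. The latter has rank $m-1$ almost surely, and $\bQ\bG\bv=\bzero$ by \eqref{null}. Hence, given $\bG$, the vector $\bv$ is equally likely to be either of the two unit null vectors of $\bQ\bG$. This rule involves $\bQ\bG$ only, so $\bv$ is independent of $\bP\bG$. Since $\|\bv\|=1$, we get $\bG\bv=\bP\bG\bv\sim\cN_n(\bzero,\bP)$.

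Given all the above variables, draw $\br\sim\cN_n(\bzero,\bQ)$. Then $\xi=\|\br\|^2\sim\chi^2_{m-1}$ is independent of $(\bq_1,\bq_2)$, and $\bG\bv+\br\sim\cN_n(\bzero,\bI_n)$ given $\bA$. We may therefore take $\bZ=(\bG\bv+\br,\ \bA)$. By \eqref{null}, and because $\br$ is orthogonal to $\bG\bv$ and to the columns of $\bA$,
\[
\bZ\begin{pmatrix}1\\ \bq_1/\|\bq_2\|\end{pmatrix}=\br
\qquad\text{and}\qquad
\bZ^T\br=\xi\,\be_1 .
\]
Substituting the first equality into the second proves the lemma.
\end{proof}

The main theorem is Lemma \ref{l2} written in the original coordinates.

\begin{theorem}\label{th1}
For every $k\times p$ matrix of constants $\bL$,
\[
\bL\hat{\mathbf a}\eqd\frac{n_1+n_2-2}{\xi}\left(\bL\bSigma^{-1}\dx+\sqrt{\frac{\dx^T\bSigma^{-1}\dx}{n_1+n_2-p}}\,\big(\bL\bR_{\dx}\bL^T\big)^{1/2}\,\mathbf t_0\right),
\]
where $\xi\sim\chi^2_{n_1+n_2-p-1}$, $\dx\sim\cN_p(\bmu_1-\bmu_2,\lambda\bSigma)$ and $\mathbf t_0\sim t_k(n_1+n_2-p,\bzero,\bI_k)$ are mutually independent.
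\end{theorem}

\begin{proof}
Fix $\by\ne\bzero$ and put $D=(\by^T\bSigma^{-1}\by)^{1/2}$. Take an orthogonal matrix $\mathbf O$ with first column $\bSigma^{-1/2}\by/D$, and write $\bC=\bSigma^{-1/2}\mathbf O=(\bSigma^{-1}\by/D,\ \bB)$. Then $\bZ=\bY\bC$ is standard normal and $\bC^T\by=D\be_1$, while $\bC\bC^T=\bSigma^{-1}$ gives $\bB\bB^T=\bR_{\by}$. By Lemmas \ref{l1} and \ref{l2},
\begin{equation}\label{fixed}
\bS_{pl}^{-1}\by=nD\,\bC(\bZ^T\bZ)^{-1}\be_1\eqd\frac n\xi\left(\bSigma^{-1}\by+\frac{D}{\sqrt w}\,\bB\bz\right).
\end{equation}
Multiply by $\bL$. The vector $\bL\bB\bz$ is centred normal with covariance matrix $\bL\bR_{\by}\bL^T$, so it may be replaced by $(\bL\bR_{\by}\bL^T)^{1/2}\bz_0$, where $\bz_0\sim\cN_k(\bzero,\bI_k)$ is independent of $(\xi,w)$. Put $\mathbf t_0=\bz_0\sqrt{m/w}$. The distribution of $(\xi,\mathbf t_0)$ does not depend on $\by$, and $\dx$ is almost surely non-zero and independent of $\bS_{pl}$. Conditioning on $\dx=\by$ completes the proof.
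\end{proof}

Theorem 1 of \citet{BMNP2017} is the case $\operatorname{rank}(\bL)=k<p<n_1+n_2-2$. Here no rank condition is needed, so that $\bL=\bI_p$ gives the whole vector of coefficients, and $p=n_1+n_2-2$ is allowed. The proof also explains the two numbers of degrees of freedom: $m$ columns have to be appended to $\bA$ before a null vector appears, and $m-1$ is the dimension left for the residual $\br$.

For scalar products we may apply \eqref{fixed} to either factor. If the pair $(\bl,\by)$ is independent of $\bS_{pl}$ and $\bl\neq\bzero$, then conditioning on it and applying \eqref{fixed} to $\bl$ gives
\begin{equation}\label{bilinear}
\bl^T\bS_{pl}^{-1}\by\eqd\frac n\xi\left(\bl^T\bSigma^{-1}\by+\sqrt{\bl^T\bSigma^{-1}\bl}\,\sqrt{\frac{\by^T\bR_{\bl}\by}{w}}\;z_1\right),
\end{equation}
where $z_1\sim\cN(0,1)$, $\xi$, $w$ and $(\bl,\by)$ are mutually independent. Below, $\chi^2_k(\nu)$ and $\mathcal F(k,m,\nu)$ denote the distributions with non-centrality parameter $\nu$.

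\begin{corollary}\label{c1}
For a vector of constants $\bl\ne\bzero$, put $\theta=\bl^T\bSigma^{-1}\bdelta$, $\tau=(\bl^T\bSigma^{-1}\bl)^{1/2}$ and $s=\bdelta^T\bR_{\bl}\bdelta$. Then
\[
\hat\theta=\bl^T\hat{\mathbf a}\eqd\frac n\xi\left(\theta+\tau\sqrt{\lambda\Big(1+\frac{p-1}{m}\,u\Big)}\;z_0\right),
\]
where $\xi\sim\chi^2_{m-1}$, $z_0\sim\cN(0,1)$ and $u\sim\mathcal F(p-1,m,s/\lambda)$ are mutually independent.
\end{corollary}

\begin{proof}
Let $\bC$ be the matrix of the previous proof, constructed from $\bl$. The normal vector $\bC^T\dx$ has covariance matrix $\lambda\bI_p$. Its first coordinate is $\bl^T\bSigma^{-1}\dx/\tau$, and the others have sum of squares $\dx^T\bR_{\bl}\dx=\lambda\zeta$ with $\zeta\sim\chi^2_{p-1}(s/\lambda)$. Given $(\xi,\zeta,w)$, the bracket in \eqref{bilinear} with $\by=\dx$ is therefore $\cN\big(\theta,\lambda\tau^2(1+\zeta/w)\big)$. It remains to put $u=m\zeta/((p-1)w)$.
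\end{proof}

\subsection{Classification statistic}

Let $\bx\sim\cN_p(\bmu_i,\bSigma)$ be a new observation from group $i\in\{1,2\}$, independent of the two samples. It is allocated according to the sign of
\[
\hat d=\dx^T\bS_{pl}^{-1}\by,\qquad \by=\bx-\tfrac12\big(\bar\bx^{(1)}+\bar\bx^{(2)}\big).
\]
We put $\varepsilon=(-1)^{i-1}$ and $\rho=1/(\lambda n_i)=n_{3-i}/N$. One application of \eqref{bilinear} gives Theorem 3 of \citet{BMNP2017}.

\begin{theorem}\label{th2}
Let $w_0\sim\cN(0,1)$ and $\xi_2\sim\chi^2_{p-1}$ be independent, put $D=\big(\lambda\xi_2+(\Delta+\sqrt\lambda w_0)^2\big)^{1/2}$, and let
\[
\xi_1\,|\,\xi_2,w_0\sim\chi^2_{p-1}\Big(\frac{n_1n_2}{n_i^2}\,\frac{\Delta^2\xi_2}{D^2}\Big),\qquad
u\,|\,\xi_1,\xi_2,w_0\sim\mathcal F\big(p-1,m,\xi_1/N\big).
\]
Then
\[
\hat d\eqd\frac n\xi\left(\varepsilon M+D\sqrt{1+\frac1N+\frac{p-1}{m}\,u}\;z_0\right),\qquad
M=\Big(\frac12-\rho\Big)D^2+\rho\big(\Delta^2+\sqrt\lambda\,\Delta w_0\big),
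\]
where $\xi\sim\chi^2_{m-1}$, $z_0\sim\cN(0,1)$ and $(u,\xi_1,\xi_2,w_0)$ are mutually independent.
\end{theorem}

\begin{proof}
Both $\hat d$ and $\Delta$ are unchanged by a non-singular linear transformation of all observations, so we may assume that $\bSigma=\bI_p$ and $\bdelta=\Delta\be_1$. Write $\Delta+\sqrt\lambda w_0$ for the first coordinate of $\dx$, and $\lambda\xi_2$ for the sum of squares of the others. Then $\bR=\bR_{\dx}$ is the projection onto the orthogonal complement of $\dx$, and
\[
\|\dx\|=D,\qquad \bdelta^T\dx=\Delta^2+\sqrt\lambda\,\Delta w_0,\qquad \|\bR\bdelta\|^2=\lambda\Delta^2\xi_2/D^2 .
\]
The overall mean $\bar\bx=(n_1\bar\bx^{(1)}+n_2\bar\bx^{(2)})/N$ is uncorrelated with $\dx$. Hence $\bg_1=\sqrt N(\mathbb E\bar\bx-\bar\bx)$ and $\bg_2=\bx-\bmu_i$ are standard normal vectors, independent of each other and of $\dx$, and
\[
\by=\varepsilon\big(\tfrac12-\rho\big)\dx+\varepsilon\rho\,\bdelta+N^{-1/2}\bg_1+\bg_2 .
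\]
The component along $\dx$ gives $\dx^T\by=\varepsilon M+D\sqrt{1+1/N}\,z_2$, where $z_2\sim\cN(0,1)$ is independent of $(\dx,\bR\bg_1,\bR\bg_2)$. For the orthogonal component, put $\xi_1=\|\bR(\varepsilon\rho\sqrt N\bdelta+\bg_1)\|^2$ and $\zeta=\|\bR\by\|^2$. Given $\dx$, the variable $\xi_1$ has the stated distribution, because $N\rho^2\lambda=n_1n_2/n_i^2$. Given $(\dx,\bg_1)$, we have $\zeta\sim\chi^2_{p-1}(\xi_1/N)$. Now \eqref{bilinear} with $\bl=\dx$ reads
\[
\hat d\eqd\frac n\xi\Big(\varepsilon M+D\sqrt{1+1/N}\,z_2+D\sqrt{\zeta/w}\;z_1\Big).
\]
Given all the other variables, the last two terms are independent and normal. We add their variances and put $u=m\zeta/((p-1)w)$.
\end{proof}

\section{Limiting distributions under large-dimensional asymptotics}

As in \citet{BMNP2017}, the limits follow from the representations by Slutsky's theorem. All parameters may now vary with $N$. A central or non-central $\chi^2$-variable has variance at most four times its mean, so its ratio to its mean tends to one in probability whenever the mean tends to infinity.

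\begin{theorem}\label{th3}
In the notation of Corollary \ref{c1}, put $\omega^2=\theta^2+\tau^2(\Delta^2+\lambda N)$. If $m=n_1+n_2-p\to\infty$, then
\[
\frac{\sqrt m}{\omega}\Big(\frac mn\,\hat\theta-\theta\Big)\tod\cN(0,1).
\]
\end{theorem}

\begin{proof}
By Corollary \ref{c1} and its proof, the left-hand side is distributed as
\[
\frac m\xi\left(\frac{\sqrt2\,\theta}{\omega}\cdot\frac{m-\xi}{\sqrt{2m}}
+\frac{\tau\sqrt{s+\lambda N}}{\omega}\cdot\sqrt{\frac mw\,\frac{w+\zeta}{N+s/\lambda}}\;z_0\right).
\]
The ratios $m/\xi$, $m/w$ and $(w+\zeta)/(N+s/\lambda)$ tend to one in probability, the last because $w+\zeta\sim\chi^2_{N-1}(s/\lambda)$. The pair $\big((m-\xi)/\sqrt{2m},\,z_0\big)$ converges in distribution to $\cN_2(\bzero,\bI_2)$. Since $\tau^2s=\tau^2\Delta^2-\theta^2$, the two deterministic coefficients form a unit vector. Every subsequence has a further subsequence along which this vector converges, and there the limit is $\cN(0,1)$.
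\end{proof}

Suppose that $p/N=c+o(N^{-1/2})$ with $c\in[0,1)$, which is the rate used in the proof of Theorem 4 of \citet{BMNP2017}. Since $|\theta|\le\omega$, Theorem \ref{th3} becomes
\[
\frac{\sqrt N\,(1-c)^{3/2}}{\omega}\Big(\hat\theta-\frac{\theta}{1-c}\Big)\tod\cN(0,1).
\]
This is their Theorem 4 for $\gamma=0$, where $p^\gamma$ is the growth rate of $\Delta^2$. For $\gamma>0$ they omit the term $\tau^2\lambda N$ from $\omega^2$. This is justified when $\lambda N/\Delta^2\to0$, in particular when $\Delta^2$ has exact order $p^\gamma\to\infty$ and $n_1/n_2$ has a positive finite limit.

\subsection{Classification statistic in high dimension}

We conclude with Theorem 5 of \citet{BMNP2017}, following their argument.

\begin{theorem}\label{th4}
Let $p\to\infty$, $p/N\to c\in[0,1)$, $\lambda n_j\to b_j<\infty$ for $j=1,2$, and $p^{-\gamma}\Delta^2\to\widetilde\Delta^2<\infty$ for some $\gamma\ge0$. Put $\kappa=p^{\min(\gamma,1)/2-\gamma}$ and $\beta=c(b_1+b_2)\ind{\gamma=0}$. Then
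\[
\kappa\Big(\hat d-\frac{n}{m-1}\,\frac{\varepsilon\Delta^2}{2}\Big)\tod
\cN\left(\frac{\varepsilon\beta}{1-c}\,\frac{b_i-2}{2b_i},\
\frac{\frac c2\widetilde\Delta^4\ind{\gamma\ge1}+\beta+\widetilde\Delta^2\ind{\gamma\le1}}{(1-c)^3}\right).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th2} and its proof, the left-hand side is distributed as
\[
\frac n\xi\left(\frac{\varepsilon\kappa\Delta^2}{\sqrt{2(m-1)}}\cdot\frac{m-1-\xi}{\sqrt{2(m-1)}}
+\varepsilon\kappa\Big(M-\frac{\Delta^2}2\Big)+\kappa D\sqrt{1+\frac1N+\frac\zeta w}\;z_0\right).
\]
The assumptions give $\lambda\to0$, $\kappa\le1$, $\kappa^2\Delta^2\to\widetilde\Delta^2\ind{\gamma\le1}$ and $\kappa^2\Delta^4/m\to c(1-c)^{-1}\widetilde\Delta^4\ind{\gamma\ge1}$. Moreover, $D^2=\Delta^2+2\sqrt\lambda\,\Delta w_0+\lambda(\xi_2+w_0^2)$, where the last term tends to $c(b_1+b_2)$ in probability. Hence, in probability,
\[
\frac n\xi\to\frac1{1-c},\qquad
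\kappa\Big(M-\frac{\Delta^2}{2}\Big)\to\frac{b_i-2}{2b_i}\,\beta,\qquad
\kappa^2D^2\to\beta+\widetilde\Delta^2\ind{\gamma\le1}.
\]
Finally, $\bR\bdelta=\bR(\bdelta-\dx)$ shows that $\mathbb E\,\xi_1/N\le1+\lambda p$, which is bounded. The non-centrality parameter of $\zeta$ is thus bounded in probability, and $\zeta/w\to c/(1-c)$. The claim follows from the asymptotic normality of $\xi$, its independence of $z_0$, and Slutsky's theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahfock et~al.(2017)]{AAR2017}
Ahfock, D., Astle, W.~J., and Richardson, S. (2017). Statistical properties of sketching algorithms. arXiv:1706.03665.

\bibitem[Besson(2021)]{Besson2021}
Besson, O. (2021). A short overview of adaptive multichannel filters SNR loss analysis. arXiv:2102.01421.

\bibitem[Bodnar et~al.(2022)]{BDPT2022}
Bodnar, T., Dette, H., Parolya, N., and Thors\'en, E. (2022). Sampling distributions of optimal portfolio weights and characteristics in small and large dimensions. {\em Random Matrices: Theory and Applications}, 11. arXiv:1908.04243.

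\bibitem[Bodnar et~al.(2017)]{BMNP2017}
Bodnar, T., Mazur, S., Ngailo, E., and Parolya, N. (2017). Discriminant analysis in small and large dimensions. arXiv:1705.02826.

\bibitem[Bodnar and Okhrin(2008)]{BO2008}
Bodnar, T. and Okhrin, Y. (2008). Properties of the singular, inverse and generalized inverse partitioned Wishart distributions. {\em Journal of Multivariate Analysis}, 99:2389--2405.

\bibitem[Bodnar and Okhrin(2011)]{BO2011}
Bodnar, T. and Okhrin, Y. (2011). On the product of inverse Wishart and normal distributions with applications to discriminant analysis and portfolio theory. {\em Scandinavian Journal of Statistics}, 38:311--331.

\bibitem[Bodnar and Schmid(2008)]{BS2008}
Bodnar, T. and Schmid, W. (2008). A test for the weights of the global minimum variance portfolio in an elliptical model. {\em Metrika}, 67:127--143.

\bibitem[Bowker(1960)]{Bowker1960}
Bowker, A.~H. (1960). A representation of Hotelling's $T^2$ and Anderson's classification statistic $W$ in terms of simple statistics. In {\em Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling}, pages 142--149. Stanford University Press.

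\bibitem[Dickey(1967)]{Dickey1967}
Dickey, J.~M. (1967). Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. {\em Annals of Mathematical Statistics}, 38:511--518.

\bibitem[Kan et~al.(2024)]{KLW2024}
Kan, R., Lassance, N., and Wang, X. (2024). The distribution of sample mean-variance portfolio weights. {\em Random Matrices: Theory and Applications}, 13.

\bibitem[Kotsiuba and Mazur(2016)]{KM2016}
Kotsiuba, I. and Mazur, S. (2016). On the asymptotic and approximate distributions of the product of an inverse Wishart matrix and a Gaussian vector. {\em Theory of Probability and Mathematical Statistics}, 93:103--112.

\bibitem[Kshirsagar(1961)]{Kshirsagar1961}
Kshirsagar, A.~M. (1961). Some extensions of the multivariate $t$-distribution and the multivariate generalization of the distribution of the regression coefficient. {\em Proceedings of the Cambridge Philosophical Society}, 57:80--85.

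\bibitem[Muirhead(1982)]{M1982}
Muirhead, R.~J. (1982). {\em Aspects of Multivariate Statistical Theory}. Wiley, New York.

\bibitem[Sitgreaves(1952)]{Sitgreaves1952}
Sitgreaves, R. (1952). On the distribution of two random matrices used in classification procedures. {\em Annals of Mathematical Statistics}, 23:263--270.

\bibitem[Wijsman(1957)]{Wijsman1957}
Wijsman, R.~A. (1957). Random orthogonal transformations and their use in some classical distribution problems in multivariate analysis. {\em Annals of Mathematical Statistics}, 28:415--423.

\end{thebibliography}

\end{document}
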